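# When Do Sparse Additive Time Series Mix? Sharp Dimension-Free Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse additive time series models (TS-SpAMs) often assume that each series is $\beta$-mixing at a rate free of the dimension $p$. We determine when this is automatic. Let each series have at most $s$ parents and a conditional mean of range at most $R$. For every noise law we find the critical range as $s\to\infty$. Below it, every model mixes, whatever its graph and however steep its links. Above it, some sparse model with smooth links remembers its initial state for $e^{cp}$ steps. Our main result gives the dependence on $s$ for noise with a peak. For standard Gaussian noise the critical range is $\sqrt{2\pi}\,(1+\frac{\pi}{4s}+o(\frac1s))$, whereas the Dobrushin criterion reaches only $\sqrt{2\pi}\,(1+O(s^{-2}))$. For uniform and exponential noise we find the critical range exactly for every $s\ge2$.

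## 1 Introduction

The causal graph of a large network is often estimated from a single short trajectory. The usual analysis treats this trajectory as nearly independent data. That requires the network to lose its memory on a time scale that does not grow with its size.

In this paper, we examine that requirement for the TS-SpAM of Yang et al. (2018),
$$
X_i[t+1]=\sum_{j=1}^p f_{ij}(X_j[t])+\epsilon_i[t+1]. \tag{1.1}
$$
Those authors assume that each series has boundedly many parents and that the links $f_{ij}$ are bounded and smooth. Separately, their Assumption (A8) asks that each series be $\beta$-mixing with a constant independent of $p$. We ask which bounds on the links and on the number of parents force (A8).

### 1.1 Motivations

**Why examine the mixing assumption?** It is the step by which Yang et al. pass from independent samples to time series, through the Bernstein inequality of Merlevède et al. (2009). With bounded links and Gaussian noise, every fixed model mixes geometrically by Doeblin's condition. The resulting constants deteriorate exponentially in $p$, so the whole content of (A8) is its uniformity.

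**Why the range of the signal?** The standard sufficient condition bounds the Lipschitz constants of the links. It makes no use of the noise, and it excludes a weak link as soon as that link is steep. The range can be compared directly with the noise.

**Why additive models?** If a series may depend arbitrarily on $s$ parents, a signal of any positive range supports long memory once $s$ is large. Additivity makes the parents share the range. This is why a positive threshold survives as $s$ grows.

### 1.2 Related Works

**Mixing in nonlinear autoregression.** Zhou and Raskutti (2019) also take mixing as a hypothesis. Han et al. (2025) obtain dimension-free dependence bounds when the Lipschitz constants in each row sum to less than one. Polyanskiy and Wu (2016) study how constrained signals lose information along a chain of additive noise channels.

**Interacting systems.** The classical criterion for forgetting is due to Vasershtein (1969) and Dobrushin (1971), and Lemma 2.3 below is a case of it. Simon (1979) showed that Dobrushin's uniqueness condition is sharp in a mean-field limit. Theorems 3.1 and 3.2 carry that principle to (1.1). At finite degree the criterion is usually not sharp. For Ising models the true threshold is the one on the tree (Mossel and Sly, 2013), but trees are not extremal for all spin systems (Sly, 2008).

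**Noisy computation.** Our long-memory networks use the multiplexing of von Neumann (1956), with expanders as in Pippenger (1985). Makur et al. (2020) give related feed-forward constructions. For Boolean gates of odd fan-in, the tolerable noise is known exactly for trees (Evans and Schulman, 2003). The bound of Evans and Schulman (1999) for general circuits does not match it. We know of no earlier sharp degree correction for recurrent networks with arbitrary graphs and arbitrary real-valued links.

### 1.3 Our Contribution

We make three contributions. First, we find the limiting threshold for every noise law. For symmetric unimodal noise we also find it for every bounded concave modulus of continuity, which replaces the Lipschitz condition by an exact one. Second, for monotone noise densities we find the threshold at every in-degree. Third, and mainly, we find the sharp in-degree correction for noise with a peak. This requires going beyond the Dobrushin criterion without monotonicity, reversibility or any condition on short cycles.

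**Notations.** We write $\operatorname{osc}f=\sup f-\inf f$ and $\omega_f(r)=\sup_{|x-y|\le r}|f(x)-f(y)|$. The average of the entries of a vector $u$ is $\bar u$. A generic noise variable is $\epsilon$, and $\xi$ is standard normal.

## 2 Mixing of SpAMs for Time Series

**Assumption 2.1 (The class $\mathcal M(R,s)$).**

- (B1) The $\epsilon_i[t]$ are i.i.d. over $i$ and $t$, with a fixed law that is not a point mass.
- (B2) For each $i$, at most $s$ of the measurable links $f_{ij}$ are nonconstant. Here $s\ge2$.
- (B3) For each $i$, $\sum_j\operatorname{osc}f_{ij}\le R$.

The dimension $p$ is unrestricted. By additivity, (B3) says that the conditional mean $F_i(x)=\sum_jf_{ij}(x_j)$ has range at most $R$. Enlarging one weight in each row if necessary, we write
$$
F_i(x)=c_i+\sum_jh_{ij}\varphi_{ij}(x_j),\qquad 0\le\varphi_{ij}\le1,\qquad h_{ij}\ge0,\qquad \sum_jh_{ij}=R, \tag{2.1}
$$
with at most $s$ nonzero weights in each row.

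For a set $A$ of coordinates, let $\beta_A(t)$ be the $\beta$-mixing coefficient of the process $X_A$. Let $\bar\beta_A(t)$ be the supremum, over pairs of initial states $X[0]$, of the total variation distance between the two laws of $(X_A[r])_{r\ge t}$. By the Markov property, $\beta_A(t)\le\bar\beta_A(t)$ for every initial law.

**Definition 2.2.** A class of models *forgets* if there are $C<\infty$ and $\rho<1$ such that all its members satisfy
$$
\bar\beta_A(t)\le C|A|\rho^t\qquad\text{for all }A\text{ and }t\ge1. \tag{2.2}
$$
It *remembers* if there is $c>0$ such that, for all large $p$, some member of dimension $p$ and some initial law give $\beta_{\{1\}}(t)\ge c$ for all $t\le e^{cp}$. The links of these members must come from one finite list of $C^\infty$ functions. The *critical range* is
$$
R_s=\sup\{R:\mathcal M(R,s)\text{ forgets}\}.
$$

### 2.1 The Classical Coupling Bound

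Put
$$
\theta(h)=d_{\rm TV}(\epsilon,\epsilon+h),\qquad V=\sup_{h>0}\theta(h)/h .
$$
Thus $V$ is half the total variation of the noise density, and it is infinite if there is no density of bounded variation. For a unimodal density, $V$ is the height of the peak.

**Lemma 2.3.** The class $\mathcal M(R,s)$ forgets if $RV<1$. If the noise has a unimodal density, the class forgets whenever $s\,\theta(R/s)<1$.

### 2.2 Noise with a Peak

The location of the noise can be absorbed into the $c_i$, so we place its mode at zero.

**Assumption 2.4 (Peaked noise).**

- (N1) The noise density $\eta$ is absolutely continuous on $\mathbb R$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Moreover, $\eta'\neq0$ almost everywhere on $\{\eta>0\}$.
- (N2) For some $\lambda>0$ and $\alpha\ge1$, we have $|\eta'(z)|=(1+o(1))\,V\lambda\alpha|z|^{\alpha-1}$ as $z\to0$.

This covers Gaussian, logistic, Student and Laplace noise. It also covers bounded noise such as the triangular and Epanechnikov laws. With $a=\mathbb P(\epsilon>0)$, define
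$$
\gamma_s=\lambda\,\mathbb E|\xi|^\alpha\Big(\frac{a(1-a)}{V^2s}\Big)^{\alpha/2}. \tag{2.3}
$$

## 3 Main Results: Sharp Thresholds

**Theorem 3.1 (Every noise law).** If $RV<1$, then $\mathcal M(R,s)$ forgets for every $s$. If $RV>1$, it remembers for all large $s$. Hence $R_s\downarrow1/V$.

Smoothness of the links enlarges the safe region. Let $\omega$ be bounded, concave and nondecreasing, with $\omega(0)=0$. Define $\mathcal M(\omega,s)$ by replacing (B3) with $\sum_j\omega_{f_{ij}}\le\omega$. By Khintchine's theorem, symmetric unimodal noise has the form $\epsilon=WU$, where $U$ is uniform on $[-\frac12,\frac12]$ and independent of $W\ge0$.

**Theorem 3.2 (Every modulus of continuity).** Let the noise density be bounded, symmetric and unimodal, and put $\Gamma=\mathbb E[\omega(W)/W]$. If $\Gamma<1$, then $\mathcal M(\omega,s)$ forgets for every $s$. If $\Gamma>1$, it remembers for all large $s$.

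For rows with range $R$ and total Lipschitz constant $K$, take $\omega(r)=\min(R,Kr)$. Since $\theta(h)=\mathbb E\min(1,h/W)$, the condition $K<1$ is replaced by the sharp condition $K\theta(R/K)<1$.

We now turn to the role of sparsity.

**Theorem 3.3 (Monotone densities).** Let the noise density be bounded, monotone on a half-line, and zero off it. For every $s\ge2$, the class $\mathcal M(R,s)$ forgets if $s\theta(R/s)<1$ and remembers if $s\theta(R/s)>1$. Hence $R_s=s\,\theta^{-1}(1/s)$.

For peaked noise, Lemma 2.3 improves on $1/V$ by an amount of order $s^{-\alpha}$. Our main theorem shows that the true gain has order $s^{-\alpha/2}$, and it gives the constant.

**Theorem 3.4 (Peaked densities).** Suppose that Assumption 2.4 holds, and fix $\delta\in(0,1)$. For all large $s$,
$$
\mathcal M(R,s)\ \text{ forgets if }\ RV\le1+(1-\delta)\gamma_s,\qquad\text{and remembers if }\ RV\ge1+(1+\delta)\gamma_s .
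$$
Hence $R_s=V^{-1}(1+\gamma_s+o(\gamma_s))$. At $R=1/V$, the infimum of the rates $\rho$ for which (2.2) can hold is $1-\gamma_s+o(\gamma_s)$.

*Proof Sketch.* We write the influence of the initial state as a sum over paths through the network. A link transmits at full strength only if it is a step located exactly at the mode of its input. If the other parents of a node also feed it through such steps, their outputs are random. They jitter the node's conditional mean by at least order $s^{-1/2}$, so the next link on the path misses the mode and loses a fraction $\gamma_s$.

A network might try to avoid this loss by keeping the other parents quiet whenever one parent carries the influence. We exclude this by comparing two independent paths. Near the threshold, the state depends too weakly on the path for such coordination. The details are in the Appendix. ∎

The failure of mixing does not depend on a bad choice of initial law.

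**Proposition 3.5.** Whenever Theorem 3.1, 3.3 or 3.4 asserts that $\mathcal M(R,s)$ remembers, there is $c>0$ with the following property. For all large $p$, the class contains a stationary model of dimension $p$ with $\beta_{\{1\}}(t)\ge c$ for all $t\le cp/\log p$.

## 4 Networks with Long Memory

A *cell* is a fragment of a TS-SpAM arranged in $D$ layers. The first layer reads inputs $u\in[0,1]^k$ through affine links, and each later layer reads only the preceding one. The last layer is a single node $X$. The output is $\varphi(X)$, where $\varphi:\mathbb R\to[0,1]$ is smooth.

**Definition 4.1.** A family of cells with unbounded $k$ is *restoring* if there are $\Delta>0$ and disjoint closed intervals $I_0<I_1$, both meeting $[0,1]$, such that every cell in the family satisfies
$$
\bar u\in I_\iota\ \Longrightarrow\ [\mathbb E\varphi(X)-\Delta,\ \mathbb E\varphi(X)+\Delta]\subset I_\iota\qquad(\iota=0,1).
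$$
We also allow $I_0=\{0\}$. In that case the requirement for $\iota=0$ is that zero inputs give zero output almost surely.

**Lemma 4.2.**

(i) Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi'$ vanishing at infinity. Suppose that $R\,\mathbb E\varphi'(m+\epsilon)>1$ for some $m$. Then for some $c$ and some $R'\in(0,R]$, the single nodes $X=c+R'\bar u+\epsilon$ form a restoring family.

(ii) Let the noise satisfy Assumption 2.4, or have a bounded density that is nondecreasing on $(-\infty,0)$ and zero on $(0,\infty)$. Put $a=\mathbb P(\epsilon>0)$ and
$$
\Psi(x)=\mathbb P\Big(c+\frac Rs\operatorname{Bin}(s,x)+\epsilon>0\Big). \tag{4.1}
$$
If $\Psi(a)=a$ and $\Psi'(a)>1$ for some $c$, then there is a restoring family that obeys (B2) and (B3).

**Lemma 4.3.** From any restoring family, one cell can be chosen whose copies can be wired into a class of models that remembers.

Without additivity, the node $X=R\,\mathbf 1\{\bar u>u_*\}+\epsilon$ is restoring for every $R>0$ and suitable $u_*$ and $\varphi$. This is von Neumann's majority organ, and it justifies the claim about non-additive models in Section 1.1.

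## 5 Examples

The table evaluates our formulas. The first two rows are exact, and the others show the leading correction as $s\to\infty$.

| Noise | Range certified by Lemma 2.3 | Critical range $R_s$ |
|---|---|---|
| Uniform on $[-b,b]$ | $2b$ | $2b$ |
| Exponential, mean 1 | $-s\log(1-1/s)$ | $-s\log(1-1/s)$ |
| $N(0,\sigma^2)$ | $\sqrt{2\pi}\,\sigma\,(1+\frac{\pi}{12s^2})$ | $\sqrt{2\pi}\,\sigma\,(1+\frac{\pi}{4s})$ |
| Density $\frac34(1-z^2)_+$ | $\frac43(1+\frac{4}{27s^2})$ | $\frac43(1+\frac4{9s})$ |
| Standard Laplace | $2(1+\frac1{2s})$ | $2\big(1+\sqrt{2/(\pi s)}\big)$ |

Yang et al. simulate with uniform noise on $[-0.4,0.4]$. For that noise, the critical range is $0.8$ at every in-degree $s\ge2$.

Uniform noise is also the best choice at a given variance $\sigma^2$. Indeed, if $V<\infty$ then the density is bounded by $V$, which forces $\sigma^2\ge1/(12V^2)$. Hence $\lim_sR_s\le\sqrt{12}\,\sigma$, with equality only for the uniform law.

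## 6 Conclusions

We located the boundary between TS-SpAM classes in which dimension-free mixing is automatic and classes that can store information for exponentially long. For peaked noise, no graph and no choice of links improves on equally weighted threshold links, up to and including the leading correction in $s$.

Theorem 3.4 is asymptotic. We have not determined $R_s$ for Gaussian noise at any fixed $s$, and we have not treated noise that is dependent across coordinates.

## References

- Dobrushin, R. L. (1971). Markov processes with a large number of locally interacting components. *Probl. Inf. Transm.* 7.
- Dyer, M. and Frieze, A. (2003). Randomly coloring graphs with lower bounds on girth and maximum degree. *Random Structures Algorithms* 23.
- Evans, W. and Schulman, L. (1999). Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45.
- Evans, W. and Schulman, L. (2003). On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Trans. Inform. Theory* 49.
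- Han, Y., Chen, L. and Wu, W. B. (2025). Estimation of high-dimensional nonlinear vector autoregressive models. Preprint.
- Korneichuk, N. (1991). *Exact Constants in Approximation Theory*. Cambridge University Press.
- Makur, A., Mossel, E. and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory* 66.
- Marcus, A., Spielman, D. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47.
- Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*.
- Mossel, E. and Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.* 41.
- Pflug, G. (1996). *Optimization of Stochastic Models*. Kluwer.
- Pippenger, N. (1985). On networks of noisy gates. *FOCS*.
- Polyanskiy, Y. and Wu, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Trans. Inform. Theory* 62.
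- Simon, B. (1979). A remark on Dobrushin's uniqueness theorem. *Comm. Math. Phys.* 68.
- Sly, A. (2008). Uniqueness thresholds on trees versus graphs. *Ann. Appl. Probab.* 18.
- Vasershtein, L. N. (1969). Markov processes over denumerable products of spaces describing large systems of automata. *Probl. Inf. Transm.* 5.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms. *Fields Inst. Commun.* 26.
- Yang, Y., Yu, A. W., Wang, Z. and Zhao, T. (2018). Detecting nonlinear causality in multivariate time series with sparse additive models. arXiv:1803.03919.
- Zhou, H. H. and Raskutti, G. (2019). Non-parametric sparse additive auto-regressive network models. *IEEE Trans. Inform. Theory* 65.

## 7 Appendix: Proofs

### 7.1 Definitions and Lemmas for Theorem 3.4

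In the three lemmas below, Assumption 2.4 holds, $\delta\in(0,\frac14)$ is fixed, and $1\le RV\le1+\gamma_s$. Constants $C$ depend only on the noise. Terms $o(1)$ refer to $s\to\infty$ and are uniform over models. We put $\kappa=s^{-1/2}\log s$.

Let $Z^+$ and $Z^-$ be independent, with density $|\eta'|/V$ on $(0,\infty)$ and on $(-\infty,0)$, respectively. For bounded measurable $g$,
$$
\frac{d}{dm}\mathbb Eg(m+\epsilon)=V\,\mathbb E\big[g(m+Z^+)-g(m+Z^-)\big]. \tag{7.1}
$$
This is a weak derivative in the sense of Pflug (1996). The *loss* of a measurable $\varphi:\mathbb R\to[0,1]$ at $m$ is
$$
\ell_\varphi(m)=1-\mathbb E\big|\varphi(m+Z^+)-\varphi(m+Z^-)\big|\ge0 .
$$

**Lemma 7.1.** There is $w=w(\delta)>0$ such that the following hold for every $\varphi$.

(a) If $\nu$ is a finite measure on an interval of length at most $w$, then
$$
\int\ell_\varphi\,d\nu\ge(1-\delta)\lambda\inf_x\int|m-x|^\alpha\,\nu(dm).
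$$

(b) If $\ell_\varphi(m')\le w$ and $|m-m'|\le w$, then $\operatorname{Var}\varphi(m+\epsilon)\ge(1-\delta)a(1-a)$.

**Lemma 7.2.** Let $S=c+\sum_lh_lY_l$ have at most $s$ independent terms, with $h_l\ge0$, $\sum_lh_l\le R$ and $Y_l\in[0,1]$. Call $l$ *good* if $h_l\le\kappa$ and $\operatorname{Var}Y_l\ge(1-\delta)a(1-a)$. Suppose that the good terms have total weight at least $(1-\delta)R$. Then, for large $s$ and every $\varphi$,
$$
\mathbb E\ell_\varphi(S)\ge(1-C\delta)\gamma_s .
$$

The vector of conditional means $M[t]=F(X[t-1])$ lies in the box $Q=\prod_i[c_i,c_i+R]$. A *step from $m$ marked at $j$* is defined as follows. Draw $X_l^+=X_l^-=m_l+\epsilon_l$ for $l\ne j$, and $X_j^\pm=m_j+Z^\pm$. Draw an independent $\tau$, uniform on $[0,1]$, and move to
$$
\tau F(X^+)+(1-\tau)F(X^-)\in Q .
$$
By additivity, marking changes only the terms of (2.1) that involve $x_j$.

Fix a node $i$, a length $L$, and vectors $m^{(j)}\in Q$ for $1\le j\le p$. Set $j_L=i$, and draw a path backwards with $\mathbb P(j_t=l\mid j_{t+1})=h_{j_{t+1}l}/R$. The *marked chain* starts at $M[0]=m^{(j_0)}$, and its step at time $t$ is marked at $j_t$. For $0\le t<L$, put
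$$
\chi_t=\big|\varphi_{j_{t+1}j_t}(M_{j_t}[t]+Z_t^+)-\varphi_{j_{t+1}j_t}(M_{j_t}[t]+Z_t^-)\big|\in[0,1].
$$
Given the path and the chain up to $M[t]$, the mean of $1-\chi_t$ is the loss of $\varphi_{j_{t+1}j_t}$ at $M_{j_t}[t]$.

**Lemma 7.3.** There is $L=L(\delta)$ such that, for large $s$, every model in $\mathcal M(R,s)$ and every choice of $i$ and $(m^{(j)})$ satisfy
$$
\Lambda:=1-\mathbb E[\chi_0\cdots\chi_{L-1}]\ge(1-C\delta)L\gamma_s .
$$

### 7.2 Proof of Lemma 2.3

For a unimodal density $\eta$, let $b(y)$ be the length of the interval $\{\eta>y\}$. Comparing $\eta$ with its shift level by level gives
$$
\theta(h)=\int_0^{\sup\eta}\min\{h,b(y)\}\,dy\qquad(h\ge0). \tag{7.2}
$$
Hence $\theta$ is concave and nondecreasing, and $V=\sup\eta$. Put $\bar\theta=\theta$ in this case, and $\bar\theta(h)=Vh$ otherwise.

Run two copies of the model. At each step, couple each coordinate maximally, independently across coordinates. Given the states at time $t$, coordinate $i$ disagrees at time $t+1$ with probability at most
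$$
\sum_j\bar\theta(h_{ij})\,\mathbf 1\{X_j[t]\ne X_j'[t]\},
$$
by subadditivity. Concavity gives $\sum_j\bar\theta(h_{ij})\le s\bar\theta(R/s)=:\rho$. Therefore $\mathbb P(X_i[t]\neq X_i'[t])\le\rho^t$. Summing over $i\in A$ and over later times proves (2.2) when $\rho<1$. ∎

### 7.3 Proof of Lemma 4.2

(i) Let $g(m)=\mathbb E\varphi(m+\epsilon)$. Its derivative is continuous and vanishes at infinity, so it attains a maximum $\mu>1/R$ at some $m_*$. Choose $m_-<m_*<m_+$ such that $g'>0$ on $[m_-,m_+]$ and $g'(m_\pm)<\mu$. The chords of $g$ from $m_*$ to $m_\pm$ have slopes less than $\mu$. Choose $R'\in(1/\mu,R]$ so that both slopes are less than $1/R'$, and put $c=m_*-R'g(m_*)$.

The map $m\mapsto c+R'g(m)$ is increasing on $[m_-,m_+]$, moves both endpoints inwards, and has a repelling fixed point at $m_*$. For small $e>0$, it therefore maps each of $[m_-,m_*-e]$ and $[m_*+e,m_+]$ into its own interior. Take $I_0$ and $I_1$ to be the preimages of these intervals under $u\mapsto c+R'u$. Compactness gives $\Delta$.

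(ii) We first let every node output the bit $\mathbf 1\{X>0\}$. A *gate* is a node equal to $c+\epsilon$ plus $R/s$ times the sum of $s$ bits. The function $\Psi$ is nondecreasing. Choose $\Delta$ so that $\Psi(x)>x$ on $(a,a+3\Delta]$ and, if $a>0$, also $\Psi(x)<x$ on $[a-3\Delta,a)$.

For $k=s^{D_1}$, take a complete $s$-ary tree of gates of depth $D_1$, with leaves $X_l=b(u_l-a)+\epsilon_l$. As $b\downarrow0$, leaf $l$ outputs 1 with probability $a+bV(u_l-a)+o(b)$. The probability that the root outputs 1 is a polynomial in these $k$ probabilities. At $(a,\dots,a)$ it has value $a$, and all its partial derivatives equal $\Psi'(a)^{D_1}/k$. So it equals
$$
a+bV\Psi'(a)^{D_1}(\bar u-a)+o(b),\qquad\text{uniformly in }u\in[0,1]^k .
$$
Fix a small $b\le R$. For some $e>0$, this probability is at least $a+e$ when $\bar u\ge a+\Delta$, and at most $a-e$ when $\bar u\le a-\Delta$.

Now feed $s^{D_2}$ copies of this tree, all reading the same inputs, into $D_2$ further levels of gates. This applies $\Psi$ to the probability $D_2$ times. For large $D_2$, the two bounds become $a+3\Delta$ and $a-3\Delta$.

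Finally, replace the indicator by a smooth $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[e',\infty)$. With the same noise, the two versions agree unless some node of the original version lands in $(0,e')$. This has probability at most $Ve'$ per node, and hence at most $\Delta$ in total for small $e'$. Take $I_1=[a+\Delta,\infty)$. If $a>0$, take $I_0=(-\infty,a-\Delta]$. If $a=0$, then zero inputs give zero output at every node, and we take $I_0=\{0\}$. ∎

### 7.4 Proofs of Lemma 4.3 and Proposition 3.5

We may assume $\Delta\le1$. Fix a cell with $k\ge16/\Delta^3$. By Marcus et al. (2018), for every $N$ there is a $k$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix $B$ has second singular value at most $2\sqrt{k-1}$. Wire the outputs of $N$ copies of the cell to their inputs according to $B$. One *round* takes $D$ time steps. For an output vector $u\in[0,1]^N$,
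$$
\|Bu/k-\bar u\mathbf 1\|_2^2\le N/k .
$$

Say that $u$ is in *phase* $\iota$ if $[\bar u-\Delta/2,\bar u+\Delta/2]\subset I_\iota$. When $I_0=\{0\}$, phase 0 means $u=0$, and this phase is never left. In all other cases, if $u$ is in phase $\iota$, then all but a fraction $4/(k\Delta^2)\le\Delta/4$ of the cells see an input average in $I_\iota$. The next outputs are conditionally independent. By Hoeffding's inequality with deviation $\Delta/4$, a round preserves the phase with probability at least $1-2e^{-N\Delta^2/8}$.

Let $u_\iota$ be the mean output of the cell for some input with average in $I_\iota$. By continuity, $u_\iota=\varphi(z_\iota)$ for some $z_\iota$. Starting all output nodes at $z_\iota$ puts the network in phase $\iota$. Averages in different phases differ by at least $\Delta/2$. Hence, after $n\le\Delta e^{N\Delta^2/8}/16$ rounds, the two starts give values of $\mathbb E\bar u$ that differ by at least $\Delta/4$.

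Take the largest such $n$. At time $nD$, the two laws of some output node are at total variation distance at least $\Delta/4$. Call this node 1, and choose the start by a fair coin. Since $X_1[0]$ reveals the coin, $\beta_{\{1\}}(t)\ge\Delta/8$ for $t\le nD$. The dimension is a constant multiple of $N$, and other dimensions are reached by adding isolated nodes. This proves Lemma 4.3.

For Proposition 3.5, we use the restoring families supplied in Sections 7.5 and 7.9. Give each of $n$ rounds its own $N=\lceil C\log n\rceil$ cells, with $C$ large. Feed every input of the first round with $U[t]=\psi(X_0[t])$, where $X_0$ is a node without parents. Here $\psi:\mathbb R\to[0,1]$ is smooth, equals $u_0$ to the left of a short interval, and equals $u_1$ to its right. Center the interval at a point $z$ that is not an atom of the noise and satisfies $0<\mathbb P(\epsilon<z)<1$. This network is acyclic, so it has a stationary version.

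If the interval is short enough, the preceding estimates show that $U[t]$ has covariance at least $c>0$ with the average last-round output at time $t+nD$. The constant does not depend on $n$. The same bound therefore holds for one such output, which we call $U'[t]$. The pairs $(U[t],U'[t])$ are independent over $t$, because pair $t$ uses the noise of layer $q$ only at time $t+q$.

Add the node
$$
Y[t+1]=\tfrac R2\big(U[t]+U'[t-nD]\big)+\epsilon_Y[t+1].
$$
With $Y=Y[t+1]$ and $Y'=Y[t+1+nD]$, independence gives, as $v\to0$ and uniformly in $n$,
$$
\mathbb Ee^{\mathrm iv(Y+Y')}-\mathbb Ee^{\mathrm ivY}\,\mathbb Ee^{\mathrm ivY'}=-\tfrac14v^2R^2\operatorname{Cov}(U[t],U'[t])+o(v^2).
$$
The left side has modulus at most twice the $\beta$-mixing coefficient of this node at lag $nD$. Fix a small $v$. Since the network has $O(n\log n)$ nodes, the proposition follows. ∎

### 7.5 Proofs of Theorems 3.1–3.3

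*Theorem 3.1.* The first claim is Lemma 2.3. If $RV>1$, choose $h$ with $\theta(h)>h/R$. Some smooth compactly supported $\varphi:\mathbb R\to[0,1]$ then satisfies $\mathbb E\varphi(h+\epsilon)-\mathbb E\varphi(\epsilon)>h/R$. By the mean value theorem, Lemma 4.2(i) applies. Lemma 4.3 uses a single value of $k$, so the class remembers for all $s\ge k$.

*Theorem 3.2.* We use the coupler of Wilson (2000). Let $X(m)$ be the point of the lattice $W(\mathbb Z+U)$ nearest to $m$. Then $X(m)$ has the law of $m+\epsilon$. Moreover, $|X(m)-X(m')|/W$ is an integer whose mean given $W$ is $|m-m'|/W$. Since $\mathbb E[1/W]=V$,
$$
\mathbb E|f(X(m))-f(X(m'))|\le|m-m'|\,\mathbb E\frac{\omega_f(W)}W,\qquad\mathbb P\big(X(m)\ne X(m')\big)\le V|m-m'| .
$$
Use independent couplers at all nodes and times. By the first bound, $\max_i\mathbb E|M_i[t]-M_i'[t]|$ shrinks by the factor $\Gamma$ at each step. The second bound then gives (2.2) when $\Gamma<1$.

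For $\Gamma>1$, take $f(x)=\frac12\operatorname{sgn}(x)\,\omega(2|x|)$, the extremal function of the Korneichuk–Stechkin lemma (Korneichuk, 1991). Concavity of $\omega$ gives $\omega_f\le\omega$, and its mollifications $f_e$ obey the same bound. By dominated convergence,
$$
\mathbb Ef_e'(\epsilon)=\mathbb E\frac{f_e(W/2)-f_e(-W/2)}{W}\longrightarrow\Gamma\qquad(e\downarrow0).
$$
Apply Lemmas 4.2(i) and 4.3 with $R=\sup\omega$ and $\varphi=\frac12+f_e/R$. Each row is a constant plus $k$ terms $(R'/k)\varphi$, so the model lies in $\mathcal M(\omega,k)$.

*Theorem 3.3.* The first claim is Lemma 2.3. For the second, reflect and translate so that the density is nondecreasing on $(-\infty,0)$ and zero afterwards. Then $\theta(h)=\mathbb P(\epsilon>-h)$. With $c=0$ in (4.1), we have $\Psi(0)=0$ and $\Psi'(0)=s\theta(R/s)$. Now apply Lemmas 4.2(ii) and 4.3. ∎

### 7.6 Proof of Lemma 7.1

Let $A^\pm=\mathbb E\varphi(m+Z^\pm)$ and $r(m)=A^+-A^-$. On $[0,1]^2$ we have $|x-y|\le x+y-2xy\le\frac12(1+(x-y)^2)$. Since $Z^+$ and $Z^-$ are independent,
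$$
\ell_\varphi(m)\ge1-(A^++A^--2A^+A^-)\ge\tfrac12\big(1-r(m)^2\big). \tag{7.3}
$$
The definition of $Z^\pm$ also gives
$$
V\big(1-r(m)\big)=\int\big|\varphi(x)-\mathbf 1\{x>m\}\big|\,|\eta'(x-m)|\,dx . \tag{7.4}
$$
Replacing $\varphi$ by $1-\varphi$ changes the sign of $r$ and leaves $\ell_\varphi$ unchanged.

(a) Translation is continuous in $L^1$, and $\eta'\in L^1$. So for small $w$, the function $r$ varies by at most $\delta/2$ on the given interval $I$, whatever $\varphi$ is. If $|r|\le1-\delta/2$ throughout $I$, then $\ell_\varphi\ge\delta/4\ge\lambda w^\alpha$ there for small $w$, which suffices.

Otherwise we may assume $r\ge1-\delta$ on $I$. Then (7.3) gives $\ell_\varphi\ge(1-\delta/2)(1-r)$. Restrict (7.4) to $x\in I$, use (N2), and integrate against $\nu$. For small $w$,
$$
\int(1-r)\,d\nu\ge(1-\delta/2)\,\lambda\alpha\int_I\min\{P_-(x),P_+(x)\}\,dx,
$$
where
$$
P_-(x)=\int_{m<x}(x-m)^{\alpha-1}\nu(dm),\qquad P_+(x)=\int_{m>x}(m-x)^{\alpha-1}\nu(dm).
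$$
Because $\alpha\ge1$, the function $P_-$ is nondecreasing and $P_+$ is nonincreasing. Their minimum is therefore $P_-$ to the left of some $x_0$ and $P_+$ to its right. Integration gives $\alpha\int_I\min\{P_-,P_+\}=\int|m-x_0|^\alpha\nu(dm)$.

(b) By (7.3), we may assume $1-r(m')\le2w$. By (7.4), for every $K>0$,
$$
\mathbb E\big|\varphi(m'+\epsilon)-\mathbf 1\{\epsilon>0\}\big|\le2KVw+\int_{\{\eta>K|\eta'|\}}\eta .
$$
By (N1), the last integral tends to zero as $K\to\infty$. Moving from $m'$ to $m$ changes the law by at most $Vw$ in total variation. Thus $\operatorname{Var}\varphi(m+\epsilon)\to a(1-a)$ uniformly as $w\to0$. ∎

### 7.7 Proof of Lemma 7.2

Condition on the terms that are not good, and put $K=\log s$. If at most $K^6$ good terms have $h_l>s^{-1/2}/K$, condition on those as well. This removes weight at most $K^6\kappa=o(1)$.

Let $v$ be the standard deviation of the remaining sum. By the Cauchy–Schwarz inequality,
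$$
v^2\ge(1-\delta)a(1-a)\frac{(1-2\delta)^2R^2}{s}.
$$
Also $v^2\le R\kappa=o(1)$. Every remaining weight is $O(v/K)$. This is immediate if the larger terms were removed. If they were not, then $v\ge cK^2s^{-1/2}$, while all weights are at most $Ks^{-1/2}$.

By the Berry–Esseen theorem, the standardized sum is within $o(1)$ of $\xi$ in Kolmogorov distance. Fix $b$ such that $\mathbb E[|\xi|^\alpha;|\xi|\le b]\ge(1-\delta)\mathbb E|\xi|^\alpha$. For large $s$ we have $2bv\le w$. Apply Lemma 7.1(a) to the conditional law of $S$, restricted to within $bv$ of its mean. The conditional mean of $\ell_\varphi(S)$ is at least
$$
(1-\delta)\lambda v^\alpha\Big(\inf_{|x|\le b}\mathbb E\big[|\xi-x|^\alpha;|\xi|\le b\big]-o(1)\Big).
$$
By symmetry and convexity, the infimum is attained at $x=0$. Since $R\ge1/V$, the bound is at least $(1-C\delta)\gamma_s$. ∎

### 7.8 Proof of Lemma 7.3

We use the first part of the block as a burn-in period, an idea from the analysis of graph colorings (Dyer and Frieze, 2003). The peak of $\eta$ is strict, so (7.2) gives $\theta(h)<Vh$ for $h>0$. The sequence $e_0=1/V$, $e_{r+1}=\theta(e_r)/V$ therefore decreases to zero. Choose $L_0$ with $e_{L_0}\le\delta^2w/2$, and let $L=\lceil(L_0+1)/\delta\rceil$.

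We may assume $\Lambda\le L\gamma_s$. Then $\mathbb E(1-\chi_t)\le\Lambda=O(s^{-\alpha/2})$ for every $t$.

**Step 1: The path uses light edges.** Call an edge *light* if its weight is at most $\kappa$. Let $t\le L-2$, and condition on the path and on all randomness up to step $t$ except $\tau_t$. Then $M_{j_{t+1}}[t+1]$ is uniform on an interval of length $h_{j_{t+1}j_t}\chi_t$.

If $h_{j_{t+1}j_t}>\kappa$ and $\chi_t\ge\frac12$, cut this interval into equal pieces with length in $[\kappa/2,\kappa]$. Lemma 7.1(a), applied to each piece, shows that the conditional mean of $1-\chi_{t+1}$ is at least $c\kappa^\alpha$. Hence
$$
\mathbb P(h_{j_{t+1}j_t}>\kappa)\le2\Lambda+\frac{\Lambda}{c\kappa^\alpha}=o(1). \tag{7.5}
$$

**Step 2: The state barely depends on the path.** Fix $t$ with $L_0\le t\le L-2$. Draw a second path $j'$ that agrees with $j$ from time $t+1$ on and is conditionally independent of it before that time. Given both paths, couple their marked chains $M$ and $M'$ as follows. At step $r$, couple each node outside $\{j_r,j_r'\}$ maximally, independently across nodes, and draw everything else independently. Given both paths, each chain has the law prescribed by its own path.

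Let $\mathcal J$ record both paths from time $t$ on. Let $\mathcal L$ be the event that the edges $j_r\to j_{r+1}$ and $j_r'\to j_{r+1}'$ are light for all $r<t$. Put
$$
d_r=\max_l\mathbb E\big[\,|M_l[r]-M_l'[r]|\,\mathbf 1_{\mathcal L}\ \big|\ \mathcal J\big].
$$
For $r<t$ and every node $l$, we have $\mathbb P(\mathcal L,\ l\in\{j_r,j_r'\}\mid\mathcal J)\le2\kappa/R$. An unmarked node $l$ disagrees with conditional probability $\theta(|M_l[r]-M_l'[r]|)$. In either case, node $l$ changes the next $M_i$ by at most $h_{il}$. Jensen's inequality now gives
$$
d_0\le R,\qquad d_{r+1}\le R\,\theta(d_r)+2\kappa\quad(r<t).
$$
Since $R\to1/V$, it follows that $d_t\le e_t+o(1)\le\delta^2w$. The node $j_t'$ is $\mathcal J$-measurable, so Markov's inequality and (7.5) yield
$$
\mathbb P\big(|M_{j_t'}[t]-M'_{j_t'}[t]|>w\big)\le\delta^2+o(1). \tag{7.6}
$$

**Step 3: The other parents are noisy.** Call a parent $l\neq j_t$ of $j_{t+1}$ *good* if its edge is light and
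$$
\operatorname{Var}_\epsilon\,\varphi_{j_{t+1}l}(M_l[t]+\epsilon)\ge(1-\delta)a(1-a).
$$
This definition refers only to the first chain.

The second path and chain have the same joint law as the first. So the loss of $\varphi_{j_{t+1}j_t'}$ at $M'_{j_t'}[t]$ has mean at most $\Lambda=o(1)$. The probability that $j_t'=j_t$ along a light edge is at most $\kappa/R$. By (7.5), (7.6) and Lemma 7.1(b), the parent $j_t'$ is good with probability at least $1-2\delta^2$.

Given the first path and the first chain, $j_t'$ still has law $h_{j_{t+1}\,\cdot}/R$. The expected total weight of the parents that are not good is therefore at most $2\delta^2R$. Let $\mathcal E_t$ be the event that the good parents have total weight at least $(1-\delta)R$. Markov's inequality gives $\mathbb P(\mathcal E_t)\ge1-2\delta$.

**Step 4: Summing the losses.** Condition on the first path, on all randomness of the first chain before step $t$, and on $Z_t^\pm$ and $\tau_t$. This determines $\chi_0,\dots,\chi_t$ and $\mathcal E_t$. By additivity,
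$$
M_{j_{t+1}}[t+1]=\text{const}+\sum_{l\ne j_t}h_{j_{t+1}l}\,\varphi_{j_{t+1}l}\big(M_l[t]+\epsilon_l[t]\big),
$$
and the terms are conditionally independent. On $\mathcal E_t$, Lemma 7.2 shows that the conditional mean of $1-\chi_{t+1}$ is at least $(1-C\delta)\gamma_s$. Also $\mathbb E[\chi_0\cdots\chi_t\mathbf 1_{\mathcal E_t}]\ge1-2\delta-\Lambda$. Telescoping the product gives
$$
\Lambda\ge\sum_{t=L_0}^{L-2}\mathbb E\big[\chi_0\cdots\chi_t(1-\chi_{t+1})\big]\ge(L-L_0-1)(1-2\delta-\Lambda)(1-C\delta)\gamma_s .
$$
Since $L-L_0-1\ge(1-\delta)L$ and $\Lambda=o(1)$, the lemma follows after enlarging $C$. ∎

### 7.9 Proof of Theorem 3.4

**Step 1: Forgetting.** The classes increase with $R$, so we may assume $1\le RV\le1+(1-\delta)\gamma_s$.

Let $H$ be a measurable $[0,1]$-valued function of $(X_A[t],\dots,X_A[T])$. Let $u_r(m,y)$ be its expectation when $M[r]=m$ and its arguments before time $r$ equal $y$. For $r>T$, this does not depend on $m$. For $r\le T$, it is the convolution of a bounded function with a density in $W^{1,1}(\mathbb R^p)$, so it is $C^1$ in $m$. Put
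$$
g_{r,j}(m)=\sup_y|\partial_ju_r(m,y)|,\qquad G_r=\sum_j\sup_{m\in Q}g_{r,j}(m).
$$

Apply (7.1) in coordinate $j$. It writes $\partial_ju_r$ as $V$ times the mean difference between the values of $u_{r+1}$ produced by $X^+$ and by $X^-$. If $j\in A$ and $r\ge t$, the change in the argument $y$ contributes at most 1 to this difference. For the change from $F(X^-)$ to $F(X^+)$, integrate the gradient along the segment. We obtain
$$
g_{r,j}(m)\le V\mathbf 1\{j\in A,\ r\ge t\}+V\sum_ih_{ij}\,\mathbb E\big[\,|\varphi_{ij}(X_j^+)-\varphi_{ij}(X_j^-)|\;g_{r+1,i}(M^*)\big],
$$
where $M^*$ is the result of a step from $m$ marked at $j$.

Iterate this inequality $L$ times, evaluate it at arbitrary points $m^{(j)}\in Q$, and sum over $j$. In the main term, bound $g_{r+L,i}$ by its supremum. The paths ending at $i$ then have total coefficient $(RV)^L\,\mathbb E[\chi_0\cdots\chi_{L-1}]$. Lemma 7.3, used with a sufficiently small multiple of $\delta$, bounds this coefficient by
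$$
\rho_L:=(RV)^L\big(1-(1-\delta/2)L\gamma_s\big)\le e^{-\delta L\gamma_s/2}<1 .
$$
The indicator terms contribute at most $|A|V\sum_{q<L}(RV)^q$, and they vanish unless $r+L>t$. Thus
$$
G_r\le C_L|A|\,\mathbf 1\{r+L>t\}+\rho_LG_{r+L},\qquad G_r=0\ \text{ for }r>T .
$$
It follows that $G_1\le C'|A|\rho_L^{t/L}$, where $C'$ does not depend on the model or on $T$. For any two initial states $x$ and $x'$,
$$
|\mathbb E_xH-\mathbb E_{x'}H|=|u_1(F(x))-u_1(F(x'))|\le R\,G_1 .
$$
Taking the supremum over $H$ and letting $T\to\infty$ proves (2.2) with $\rho=\rho_L^{1/L}$.

**Step 2: Remembering.** Let $R\to1/V$ as $s\to\infty$, and consider (4.1). The function $y\mapsto\mathbb P(\epsilon>-y)$ is Lipschitz and equals $a+Vy+o(y)$ near zero. For $c=-Ra+e/\sqrt s$ with $e$ fixed, we therefore have $\sqrt s\,(\Psi(a)-a)\to Ve$. By continuity, some $c=-Ra+o(s^{-1/2})$ gives $\Psi(a)=a$.

Differentiating the binomial law gives
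$$
\Psi'(a)=R\,\mathbb E\eta(-S),\qquad S=c+\tfrac Rs\big(\operatorname{Bin}(s-1,a)+\tau\big),
$$
with $\tau$ uniform on $[0,1]$. The variable $\sqrt s\,S$ converges in law to $N(0,a(1-a)/V^2)$, and all its moments stay bounded. By (N2), $1-\eta(z)/V$ is asymptotic to $\lambda|z|^\alpha$ at zero and is at most $C|z|^\alpha$ everywhere. Hence
$$
\Psi'(a)=RV\big(1-\gamma_s+o(\gamma_s)\big). \tag{7.7}
$$
For $RV=1+(1+\delta)\gamma_s$ and large $s$, this exceeds 1. By Lemmas 4.2(ii) and 4.3, this class remembers, and so does every class with larger $R$.

**Step 3: The rate at $R=1/V$.** Step 1 gives the admissible rate $\rho_L^{1/L}\le1-(1-\delta/2)\gamma_s$, and $\delta$ is arbitrary.

For the converse, take a complete $s$-ary tree of depth $n$ made of the gates of Step 2, with indicator links. Let every leaf equal $R(u-a)+\epsilon$, where $u$ is one further coordinate clipped to $[0,1]$. The initial values $u=a$ and $u=1$ make the leaves output 1 with probabilities $a$ and some $y>a$, respectively. At time $n+1$, the two laws of the root differ by at least $\Psi^n(y)-a$, where $\Psi^n$ is the $n$-fold iterate.

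This gap is positive because $\Psi$ is strictly increasing, and it tends to zero by Step 1. The ratio of consecutive gaps therefore tends to $\Psi'(a)$. So every admissible rate is at least $\Psi'(a)$, which equals $1-\gamma_s+o(\gamma_s)$ by (7.7). ∎
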